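# ON KERNEL ESTIMATORS OF JUMP POINTS THAT IMPROVE ON LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak of a kernel diagnostic is commonly treated as a rough estimate of a jump point, to be refined by least squares. We show that with a suitable kernel the unrefined peak is the more accurate of the two. We consider one jump in a Lipschitz curve observed at $n$ equally spaced points, use a bandwidth $n^{-\alpha}$ with $\frac13\le\alpha<\frac12$, and compare limiting distributions. For Normal errors the kernel $(1-|x|^{1+\kappa})_+^2$, $0\le\kappa\le1$, gives the rate $n^{-1}$ if and only if $\kappa<\frac12$. Every sufficiently small $\kappa>0$ gives smaller mean squared error than least squares, simultaneously for all jump-to-noise ratios below a given bound. In the small-jump limit the constant in the mean absolute error falls from $3$ to $3-(5-6\log2)\kappa+o(\kappa)$. Still for Normal errors, kernels that depend on $n$ attain optimality bounds. One, tuned to the length of a confidence interval, asymptotically halves that length at high confidence levels. Another, tuned to the jump-to-noise ratio, reproduces the limit law of the efficient Bayes estimator.

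*Key words and phrases:* Change point, cusp, diagnostic, edge detection, fractional Brownian motion, kernel, least squares, nonparametric regression.

## 1. Introduction

A jump in a regression curve produces a peak in a kernel estimator of the derivative. Gijbels, Hall and Kneip (1999) showed that, for a smooth kernel and light-tailed errors, this diagnostic locates the jump at rate $n^{-1}(\log n)^{1/2}$. They obtained the optimal rate $n^{-1}$ by adding a second step, in which a step function is fitted by least squares near the peak.

Is the second step really better than anything that the first can do? There is an apparent reason to think so. With Normal errors the least-squares criterion is locally a linear filter of the data, namely the filter matched to a step, and its peak is the maximum likelihood estimator. Any other kernel is mismatched.

We show that the mismatch can help. We keep the diagnostic and change the exponent in the biweight kernel $(1-x^2)_+^2$ from $2$ to $1+\kappa$. At $\kappa=0$ the peak has the limit law of least squares. For small $\kappa>0$, Normal errors and a bounded jump-to-noise ratio, it has strictly smaller risk. The same is true for small jumps under any continuous error distribution with enough moments. The procedure estimates neither the jump size nor the error variance.

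We then ask how much a kernel can achieve if it is tuned to the problem. For Normal errors, we find that the peak can attain both the best exponential rate for the probability of a large error and the Bayes bound on the risk. All our results concern equally spaced design.

Among earlier kernel-type methods, the most accurate that we know of share the limit law of least squares, which goes back to Hinkley (1970). This applies to the one-step estimator of Loader (1996) and to the two-step estimators of Müller and Song (1997) and Gijbels *et al.* (1999). Korostelev (1987) gave an earlier two-step method, and Müller (1992) studied how the behaviour of one-sided kernels at the origin affects the convergence rate. More recently, Wu and Zhou (2019) optimised a smooth filter for detection, and again added a cumulative-sum step for location. In Canny's (1986) theory of edge detection, the product of the detection and localisation criteria favours the matched filter, and smoother filters are introduced to suppress multiple responses.

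It is well known that least squares can be beaten by nonlinear Bayes rules; see Ibragimov and Has'minskii (1981), Ritov (1990) and Grønneberg *et al.* (2026). For small jumps they reduce the constant in the mean squared error from $26$ to $16\zeta(3)\approx19.2$ (Rubin and Song (1995)). Large-deviation optimality in change-point models was studied by Puhalskii and Spokoiny (1998), and Yadav *et al.* (2026) give finite-sample lower bounds. The new point here is that such gains are available from the peak of a single linear filter.

Our small-jump limit involves fractional Brownian motion, which also appears when the signal, rather than the kernel, has a cusp (Chernoyarov *et al.* (2015)). Delorme and Wiese (2016) gave formal expansions about Hurst index $\frac12$ for its maximum and the time of the maximum. Bisewski *et al.* (2022) rigorously differentiated expected suprema at that index. We need an expansion for the location of the maximum, uniform over discretisations. For this we use a covariance identity of the kind studied by Pimentel (2014). The sign of the first-order term comes from a reflection argument, related in spirit to the inequalities of Messager and Miracle-Solé (1977).

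Section 2 describes the estimators and states the results. Proofs are in Section 3.

## 2. Methodology

### 2.1 *Model and summary*

We observe
$$Y_i=g_0(i/n)+\theta I(i/n>x_0)+\epsilon_i,\qquad 1\le i\le n. \tag{2.1}$$
The following assumptions, called (C), hold throughout. The function $g_0$ is Lipschitz, $\theta\ne0$ and $0<x_0<1$. The errors are independent, with a common continuous distribution having mean zero, variance $\sigma^2$, and $E|\epsilon_i|^\beta<\infty$ for some $\beta>2$. The bandwidth is $h=n^{-\alpha}$, where $\frac13\le\alpha<\frac12$.

Put $\delta=|\theta|/\sigma$. The data depend on $x_0$ only through $j_0=\lfloor nx_0\rfloor$, so we measure error in terms of $j_0$. An error of $O_p(1)$ corresponds to the rate $n^{-1}$ for $x_0$. By risk we always mean a moment of the limiting distribution.

Subsections 2.2 and 2.3 define the estimators, Subsection 2.4 gives their properties, and Subsection 2.5 notes what is left open.

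### 2.2 *A diagnostic with a cusp*

The diagnostic is
$$D(x)=(nh^2)^{-1}\sum_{i=1}^nK'\{(x-i/n)/h\}Y_i. \tag{2.2}$$
Take $K(x)=(1-|x|^{1+\kappa})_+^2$ with $0\le\kappa\le1$. Let $s_j=(j+\frac12)/n$, and let $\hat j_\kappa$ maximise $|D(s_j)|$ subject to $s_j\in[h,1-h]$.

To describe its limit, put $\psi(u)=\frac12\operatorname{sgn}(u)|u|^\kappa$. Let $e_i$, $i\in\mathbb Z$, be independent copies of $-\operatorname{sgn}(\theta)\epsilon_1/\sigma$. For $\kappa<\frac12$ define
$$Z_\kappa(j)=\sum_{i\in\mathbb Z}\{\psi(j+\tfrac12-i)-\psi(\tfrac12-i)\}e_i-\delta\sum_{k=1}^{|j|}\psi(k-\tfrac12),\qquad J_\kappa=\arg\max_{j\in\mathbb Z}Z_\kappa(j).$$
The process $Z_0$ is a two-sided random walk with mean $-\delta|j|/2$. Its maximiser $J_0$ is the limiting error of local least squares; see the expansion of the sum of squares in Subsection 3.2 of Gijbels *et al.* (1999).

With $W$ a two-sided standard Brownian motion, let $m_p(\kappa)$ be the $p$-th absolute moment of the maximiser over $x\in\mathbb R$ of
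$$\int\{\psi(x-u)-\psi(-u)\}\,dW(u)-\frac{|x|^{1+\kappa}}{2(1+\kappa)}. \tag{2.3}$$
The integral is a multiple of fractional Brownian motion with index $\frac12+\kappa$. The classical values are $m_1(0)=3$ and $m_2(0)=26$.

### 2.3 *Two modifications of the diagnostic*

The first modification rounds the tip of the kernel. Take $\kappa=0$, fix an integer $B\ge1$, and let $\hat j^B$ maximise $|\sum_{|k|\le B}D(s_{j+k})|$, subject to all the $s_{j+k}$ lying in $[h,1-h]$. This is again a diagnostic of the form (2.2), with kernel $\sum_{|k|\le B}K\{x+k/(nh)\}$.

The second packs several filters into one kernel. Suppose that $\sum_k a_r(k)Y_{j-k}$, $1\le r\le m$, are filters with finitely many weights, and that $\sum_ka_r(k)=0$ for each $r$. Choose $0<t_1<\dots<t_m<1$, set
$$K'\{(k+t_r)/(nh)\}=a_r(k), \tag{2.4}$$
and interpolate linearly. Then $K'$ integrates to zero, so it is the derivative of a compactly supported kernel.

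For this kernel, $nh^2D\{(j+t_r)/n\}$ is the output of filter $r$ at $j$, and $D$ is linear between these points. Maximising $|D|$ over the continuum therefore maximises over both $j$ and $r$.

### 2.4 *Theoretical results*

**THEOREM 2.1.** *Assume* (C).

(a) *If $0\le\kappa<\frac12$, then $\hat j_\kappa-j_0\to J_\kappa$ in distribution.*

(b) *If $\frac12\le\kappa\le1$ and the errors are Normal, then $|\hat j_\kappa-j_0|\to\infty$ in probability.*

Thus least squares corresponds to one member of a family of rate-optimal kernels. Our main result shows that it is not the best member.

**THEOREM 2.2.** *Assume* (C), *and let $p\ge1$ and $A>0$. There exist $c,\kappa_0>0$, depending only on $p$ and $A$, such that* (a) *and* (b) *hold for $0\le\kappa\le\kappa_0$.*

(a) *If the errors are Normal, then*
$$E|J_\kappa|^p\le(1-c\kappa)E|J_0|^p\qquad\text{for all }0<\delta\le A.$$

(b) *For any error distribution with $\beta>2p$,*
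$$\lim_{\delta\to0}\delta^{2p}E|J_\kappa|^p=m_p(\kappa)\le(1-c\kappa)m_p(0).$$

*Moreover, as $\kappa\downarrow0$,*
$$m_1(\kappa)=3-(5-6\log2)\kappa+o(\kappa). \tag{2.5}$$

Here $5-6\log2\approx0.841$. Informally, the reason for the gain is as follows. Least squares selects the highest point of the likelihood, whatever its surroundings. A small positive $\kappa$ gives some weight, roughly $\kappa/(2|k|)$, to the log-likelihood at distance $k$. This changes the decision only when two candidates nearly tie. In that case the candidate nearer the truth has, on average, the higher surroundings.

The bound on $\delta$ in (a) cannot be removed. For fixed $\kappa>0$ and Normal errors, $P(J_\kappa\ne0)\ge P\{Z_\kappa(1)>0\}=\Phi(-r\delta/2)$, where $\Phi$ is the standard Normal distribution function and $r=r(\kappa)<1$. On the other hand, $E|J_0|^p\le\sum_j|j|^p\Phi(-\delta|j|^{1/2}/2)$, which is of smaller order as $\delta\to\infty$.

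Next we consider the probability of an error exceeding $B$. Parts (b) and (c) below are standard and are included for comparison.

**THEOREM 2.3.** *Assume* (C) *with Normal errors, and put $P_B=\Phi\{-\frac12\delta(2B+1)^{1/2}\}$.*

(a) $\limsup_{n\to\infty}P(|\hat j^B-j_0|>B)\le2(2B+1+8\delta^{-2})P_B$.

(b) *For large $n$, any estimator errs by more than $B$ with probability at least $P_B$, either when the jump is at $x_0$ or when it is at $x_0+(2B+1)/n$.*

(c) $B^{-1}\log P(|J_0|>B)\to-\delta^2/8$ *as $B\to\infty$.*

As $\gamma\to0$, a fixed-length interval with limiting coverage $1-\gamma$ therefore needs half-length asymptotic to $8\delta^{-2}\log(1/\gamma)$ if it is centred at the least-squares estimator. Centred at the peak of the rounded kernel, it needs only $4\delta^{-2}\log(1/\gamma)$. By (b), the constant $4$ is minimax optimal.

Finally, let $J^*$ be the integer $j$ that minimises $\sum_k|j-k|^p\exp\{\delta Z_0(k)\}$. For Normal errors this is the error of the Bayes rule for a flat prior. It has the least $p$-th moment among translation-equivariant integer-valued estimators in the limiting model.

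**THEOREM 2.4.** *Assume* (C) *with Normal errors, and let $p\ge1$. There are continuously differentiable kernels $K_n$, supported in $[-2,2]$ and depending only on $n,\alpha,\delta$ and $p$, with the following property. If $\tilde x$ maximises the absolute value of* (2.2) *over $[2h,1-2h]$, with $K=K_n$, then $\lfloor n\tilde x\rfloor-j_0\to J^*$ in distribution.*

### 2.5 *Scope of the results*

The proof of Theorem 2.2 does not give a useful numerical value of $\kappa_0$, or identify the best $\kappa$, and we report no simulations. The kernels of Theorem 2.4 oscillate between design points. They show that taking the peak of a linear diagnostic need not cost any efficiency, but they are not a practical proposal. We do not treat stochastic design.

## 3. Technical arguments

We write $C$ and $c$ for positive constants that may change from line to line.

### 3.1 *Proof of Theorem 2.1*

**Step 1. *Preliminary location.*** Multiply the data by $\operatorname{sgn}(\theta)/\sigma$, and shift indices so that $j_0=0$. Put $N=nh$ and $\psi_N(u)=\psi(u)(1-|u/N|^{1+\kappa})_+$. Then $D(s_j)$ is a positive multiple of
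$$d(j)=-\sum_i\psi_N(j+\tfrac12-i)Y_i=\delta\sum_{k>|j|}\psi_N(k-\tfrac12)+\zeta(j)+b(j),$$
where $\zeta(j)=\sum_i\psi_N(j+\frac12-i)e_i$ and $b$ is the contribution of $g_0$. The weights sum to zero and $g_0$ is Lipschitz, so
$$|b(j)|\le CN^{1+\kappa}h,\qquad |b(j)-b(0)|\le C|j|N^{1+\kappa}/n. \tag{3.1}$$

Summation by parts and Kolmogorov's inequality give $\max|\zeta|=O_p(N^\kappa n^{1/2})$. This is $o_p(N^{1+\kappa})$ because $\alpha<\frac12$. Hence, uniformly in $j$,
$$N^{-1-\kappa}d(j)=\frac{\delta K(j/N)}{4(1+\kappa)}+o_p(1). \tag{3.2}$$
With probability tending to one, the maximiser of $|d|$ therefore maximises $d$ and lies in $[-N/2,N/2]$.

**Step 2. *The case $\kappa<\frac12$.*** Since $|\psi_N(u)|\le|u|^\kappa$ and $|\psi_N'(u)|\le C|u|^{\kappa-1}$, the squared weights in $\zeta(j)-\zeta(j')$ sum to at most $C|j-j'|^{1+2\kappa}$. The Marcinkiewicz–Zygmund and Minkowski inequalities give
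$$\|\zeta(j)-\zeta(j')\|_\beta\le C|j-j'|^{1/2+\kappa}. \tag{3.3}$$
By dyadic chaining, the $L^\beta$ norm of $\max_{|j|\le2^m}|\zeta(j)-\zeta(0)|$ is at most
$$C\sum_{l=0}^m2^{(m-l)/\beta}2^{l(1/2+\kappa)}\le C2^{m(1/2+\kappa)}.$$

Because $\alpha\ge\frac13$, we have $N^{1+\kappa}/n\to0$. So for large $n$, (3.1) gives $E\{d(j)-d(0)\}\le-c\delta|j|^{1+\kappa}$ when $|j|\le N/2$. Apply Markov's inequality on the shells $2^mt\le|j|<2^{m+1}t$, and use (3.2) for $|j|>N/2$. For $t\ge1$ we obtain
$$\limsup_{n\to\infty}P\Big\{\max_{|j|\ge t}d(j)-d(0)\ge-c\delta t^{1+\kappa}\Big\}\le C(\delta^2t)^{-\beta/2}. \tag{3.4}$$
The same bound holds for $Z_\kappa$, with constants that do not depend on $\delta$.

For fixed $j$, the weights in $\zeta(j)-\zeta(0)$ converge in $\ell^2$ to those in $Z_\kappa(j)$, by dominated convergence. The means also converge. Thus $d(\cdot)-d(0)\to Z_\kappa$ in finite-dimensional distributions. Ties in $Z_\kappa$ have probability zero, since the errors are continuous. Together with (3.4), this proves (a).

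**Step 3. *The case $\frac12\le\kappa\le1$.*** Fix $j$. If $j$ maximises $d$, then
$$|d(j)-d(j-1)|\le|d(j+1)-2d(j)+d(j-1)|.$$
The second difference on the right has bounded mean, the contribution of $g_0$ being $O(N^\kappa/n)$. It has bounded variance, because $|\psi_N''(u)|\le C|u|^{\kappa-2}$ and $\psi_N'$ jumps by $O(N^{\kappa-1})$ at $\pm N$.

The first difference on the left is Normal. Its variance tends to infinity, by Fatou's lemma and the divergence of $\sum k^{2\kappa-2}$. Hence $P(\hat j_\kappa=j)\to0$ for each $j$, which proves (b). ∎

### 3.2 *Proof of Theorem 2.2*

**Step 1. *A common representation.*** Put $\eta=\delta^2$ and $\Gamma=\eta\mathbb Z$. Let $\bar u$ be the midpoint of the cell of $\Gamma$ that contains $u$, and note that $|\bar u|\ge|u|/2$. We also allow $\eta=0$, with $\Gamma=\mathbb R$ and $\bar u=u$. For $x\in\Gamma$ define
$$k_\kappa(x,u)=\psi(x-\bar u)-\psi(-\bar u),\qquad L_\kappa(x)=\int k_\kappa(x,u)\,dW(u)-\int_0^{|x|}\psi(\bar u)\,du.$$

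For $\eta>0$ and Normal errors, $L_\kappa(\eta\,\cdot)$ has the law of $\delta^{1+2\kappa}Z_\kappa$. For $\eta=0$, $L_\kappa$ is the process (2.3). In both cases $L_0$ is the restriction to $\Gamma$ of $L(u)=W(u)-|u|/2$.

Let $M_\kappa$ be the maximum of $L_\kappa$ and $U_\kappa$ its maximiser, which is almost surely unique (Kim and Pollard (1990), Lemma 2.6). A dot denotes $\partial/\partial\kappa$ at $\kappa=0$, and $\|\cdot\|$ is the norm in $L^2(du)$. Bounds in Steps 1 and 2 are uniform in $0\le\eta\le A^2$ and $0\le\kappa\le\frac18$.

For $r=0,1,2$ and $x,y\in\Gamma$,
$$\|\partial_\kappa^rk_\kappa(x,\cdot)-\partial_\kappa^rk_\kappa(y,\cdot)\|\le C|x-y|^{1/2+\kappa}\big(1+\big|\log|x-y|\big|\big)^r. \tag{3.5}$$
To see this, bound the two translates of $\partial_\kappa^r\psi$ separately when $|u-x|\le3|x-y|$, and use the mean value theorem elsewhere.

Let $T\ge1$. By (3.5), and the Cauchy–Schwarz inequality for the drifts, each of the Gaussian processes
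$$L_\kappa,\qquad \dot L,\qquad Q_\kappa=\kappa^{-2}(L_\kappa-L_0-\kappa\dot L)$$
has increments on $\Gamma\cap[-T,T]$ with root mean square at most $CT|x-y|^{2/5}$. Let $|\cdot|_T$ be the sum of the supremum norm and the Hölder seminorm of order $\frac13$ on that set. Kolmogorov's criterion gives, for every $r\ge1$,
$$E\big(|L_\kappa|_T+|\dot L|_T+|Q_\kappa|_T\big)^r\le C_rT^{2r}. \tag{3.6}$$

On $t\le|x|\le2t$, the mean of $L_\kappa$ is at most $-ct^{1+\kappa}$. By (3.5) and chaining, the centred process has standard deviation and expected supremum at most $Ct^{1/2+\kappa}$ there. Gaussian concentration, summed over dyadic shells, gives
$$P(|U_\kappa|>t)\le Ce^{-ct}. \tag{3.7}$$
By (3.6) and (3.7), all moments of $U_\kappa$, $M_\kappa$ and $\dot L(U_0)$ are uniformly bounded.

**Step 2. *Expansion of the risk.*** Let $\mathcal W$ be the class of Lipschitz functions $w$ with $w(0)=0$ and $w'$ of compact support. For $w\in\mathcal W$ put
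$$\xi=\int w'\,dW,\qquad \mathcal K_\kappa w(x)=\int k_\kappa(x,u)w'(u)\,du.$$
Then $\mathcal K_0w=w$ on $\Gamma$. By the Cameron–Martin formula,
$$E\max_\Gamma(L_\kappa+\tau\mathcal K_\kappa w)=E\big[M_\kappa\exp(\tau\xi-\tfrac12\tau^2\|w'\|^2)\big]. \tag{3.8}$$
The left side is convex in $\tau$, with subgradient $E\mathcal K_\kappa w(U_\kappa)$ at zero. The right side is differentiable. Hence
$$E\mathcal K_\kappa w(U_\kappa)=E(M_\kappa\xi). \tag{3.9}$$

Define the linear functional
$$\Delta_\eta(w)=E\dot{\mathcal K}w(U_0)-E\{\dot L(U_0)\xi\},$$
which satisfies $|\Delta_\eta(w)|\le C\|w'\|$. We claim that, for small $\kappa$,
$$|Ew(U_0)-Ew(U_\kappa)-\kappa\Delta_\eta(w)|\le C\|w'\|\kappa^{9/8}. \tag{3.10}$$

Take $T=\log^2(1/\kappa)$ and $\omega=\kappa^{-1/100}$. Let $\mathcal E$ be the event that $|U_0|,|U_\kappa|\le T$ and $|\dot L|_T,|Q_\kappa|_T\le\omega$. By (3.6) and (3.7), $P(\mathcal E^c)=O(\kappa^8)$. On $\mathcal E$ we have $|L_\kappa-L_0|\le2\omega\kappa$ on $\Gamma\cap[-T,T]$, and so $L(U_\kappa)\ge M_0-4\omega\kappa$.

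Let $v(x)$ be $x$ truncated at $\pm T$, and put $F(\tau)=\max_\Gamma(L+\tau v)$. For $\tau>0$, the variable $F(\tau)+F(-\tau)-2F(0)$ is nonnegative, and on $\mathcal E$ it is at least $\tau|U_\kappa-U_0|-4\omega\kappa$. By (3.8) with $\kappa=0$, its mean is at most $C\tau^2T$ when $\tau^2T\le1$. Choosing $\tau=\kappa^{1/2}$ gives
$$E(|U_\kappa-U_0|;\mathcal E)\le C\omega\kappa^{1/2}. \tag{3.11}$$

Now $M_\kappa-M_0$ lies between the values of $L_\kappa-L_0$ at $U_0$ and at $U_\kappa$. On $\mathcal E$, therefore,
$$|M_\kappa-M_0-\kappa\dot L(U_0)|\le\omega\kappa|U_\kappa-U_0|^{1/3}+\omega\kappa^2.$$
Using (3.11) and Jensen's inequality on $\mathcal E$, and fourth moments on $\mathcal E^c$, we find
$$\big[E\{M_\kappa-M_0-\kappa\dot L(U_0)\}^2\big]^{1/2}\le C\kappa^{9/8}. \tag{3.12}$$
In the same way, (3.5) and (3.11) give
$$E\|k_\kappa(U_\kappa,\cdot)-k_0(U_\kappa,\cdot)-\kappa\dot k(U_0,\cdot)\|\le C\kappa^{9/8}.$$
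These two bounds prove (3.10), because (3.9) implies
$$Ew(U_0)-Ew(U_\kappa)=E(\mathcal K_\kappa w-w)(U_\kappa)-E\{(M_\kappa-M_0)\xi\}.$$

Apply (3.10) to $w_{p,T}(x)=\min(|x|,T)^p$, and remove the truncation using (3.7). Uniformly in $\eta$,
$$E|U_0|^p-E|U_\kappa|^p=\kappa\Delta_\eta(w_{p,T})+o(\kappa),\qquad T=\log^2(1/\kappa). \tag{3.13}$$

**Step 3. *Sign of the first-order term.*** Let $\eta>0$, and let $w\in\mathcal W$ be even and nondecreasing on $[0,\infty)$. We show that
$$\Delta_\eta(w)\ge c(\eta)\{w(2\eta)-w(\eta)\}\ge0, \tag{3.14}$$
where $c(\eta)$ is bounded away from zero on compact subsets of $(0,\infty)$.

By (3.9) with $\kappa=0$, adding a multiple of $\operatorname{sgn}(u)$ to $\dot\psi(u)$ does not change $\Delta_\eta$. In this step we may therefore take $\dot\psi(u)=\frac12\operatorname{sgn}(u)\{1+\log|2u/\eta|\}$.

For $\lambda\ge1$ put $\pi_x=e^{\lambda L(x)}/\sum_{y\in\Gamma}e^{\lambda L(y)}$. Apply Gaussian integration by parts to $E\{\xi\sum_x\pi_x\dot L(x)\}$, and let $\lambda\to\infty$. This gives
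$$\Delta_\eta(w)=\lim_{\lambda\to\infty}\lambda\sum_{x<y}\{w(y)-w(x)\}E\big[\pi_x\pi_y\{\dot L(x)-\dot L(y)\}\big]. \tag{3.15}$$
The interchanges are justified by the bound $\pi_x\le\min(1,e^{L(x)})$, whose mean is at most $e^{-|x|/8}$.

We prove that every term in (3.15) is nonnegative. Terms with $x+y=0$ vanish, and by symmetry it suffices to treat $a=(x+y)/2>0$. Then $w(y)\ge w(x)$. For $s\ge0$ put
$$V(s)=L(a-s)-L(a+s),\qquad S(s)=L(a-s)+L(a+s)-2L(a).$$
These processes are independent, and $V$ is a Brownian motion with variance $2s$ and mean $\min(s,a)$. Let $\mathcal G$ be the $\sigma$-field generated by $S$ and $|V|$.

The product $\pi_x\pi_y$ is $\mathcal G$-measurable. Indeed, after subtracting $L(a)$ from $L$, its numerator is $e^{\lambda S(y-a)}$. In its denominator the grid points $a\pm s$ together contribute $2e^{\lambda S(s)/2}\cosh\{\lambda V(s)/2\}$ to the sum.

The law of $V$ has density proportional to $e^{V(a)/2}$ with respect to the driftless law. Under the latter, given $|V|$, the signs of the excursions are independent and fair. The density biases only the sign of the excursion that contains time $a$. Thus
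$$E\{V(s)\mid\mathcal G\}=|V(s)|\tanh\{|V(a)|/2\}\,I(V\text{ has no zero between }s\text{ and }a)\ge0. \tag{3.16}$$

The step function $\phi(u)=\dot\psi(x-\bar u)-\dot\psi(y-\bar u)$ is symmetric about $a$, and is $O(1/|u|)$ at infinity. Comparing the stochastic parts and the means, and then summing by parts, we obtain
$$\dot L(x)-\dot L(y)=-\int_0^\infty\phi(a+s)\,dV(s)=\sum_{t\in\Gamma,\ t>a}\{\nu(t-y)-\nu(t-x)\}V(t-a). \tag{3.17}$$
Here $\nu(t)=\dot\psi(t+\eta/2)-\dot\psi(t-\eta/2)$, so that
$$\nu(0)=1,\qquad \nu(k\eta)=\tfrac12\log\frac{2|k|+1}{2|k|-1}\quad(k\ne0).$$
This function is strictly decreasing in $|k|$, and $|t-y|<|t-x|$ for $t>a$. The coefficients in (3.17) are therefore positive. They are $O(t^{-2})$, so the series converges absolutely in mean. By (3.16), each term in (3.15) is nonnegative.

For the quantitative bound, keep only $x=\eta$, $y=2\eta$ and $t=3\eta$. Then $t-a=a$ and $V(a)=-L(3\eta)$. Consider the event that
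$$1\le L(\eta)\le2,\qquad 0\le L(2\eta)-L(\eta)\le\lambda^{-1},\qquad L(u)\le-1-|u|/4\quad(u\in\Gamma\setminus\{0,\eta,2\eta\}).$$
It has probability at least $c/\lambda$, and on it $\pi_\eta\pi_{2\eta}\ge c$ and $|V(a)|\ge1$. These bounds are locally uniform in $\eta>0$. This proves (3.14).

**Step 4. *Continuity at $\eta=0$.*** Use the same $W$ for all $\eta$. As $\eta\to0$, the maximiser of $L$ over $\Gamma$ converges almost surely to its maximiser over $\mathbb R$.

If $x_\eta\in\Gamma$ and $x_\eta\to x$, then $k_\kappa(x_\eta,\cdot)$ and $\dot k(x_\eta,\cdot)$ converge in $L^2$ to their versions for $\eta=0$. This follows from pointwise convergence and the bounds used for (3.5). The drifts also converge. By the equicontinuity in (3.5) and (3.6), both $\dot{\mathcal K}w(U_0)$ and $\dot L(U_0)$ converge in probability. Their moments are bounded, so
$$\lim_{\eta\to0}\Delta_\eta(w)=\Delta_0(w),\qquad w\in\mathcal W. \tag{3.18}$$

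**Step 5. *Proof of* (2.5).** Here $\eta=0$. By self-similarity, multiplying the drift in (2.3) by $t>0$ multiplies the expected maximum by $t^{-1-2\kappa}$. Differentiating at $t=1$, as for (3.9), gives
$$E|U_\kappa|^{1+\kappa}=2(1+\kappa)(1+2\kappa)EM_\kappa.$$
The maxima of $L$ over the two half-lines are independent standard exponential variables, so $EM_0=\frac32$ and $m_1(0)=3$. By (3.7), (3.11) and (3.12), the right derivative of $m_1$ at zero exists and equals
$$m_1'(0)=9+2E\dot L(U_0)-E(|U_0|\log|U_0|). \tag{3.19}$$

Put $G_q(x)=\frac12\int e^{-q|u-x|}\{L(x)-L(u)\}\,du$. The formula $\log|u|=\int_0^\infty(e^{-q}-e^{-q|u|})q^{-1}dq$ and integration by parts give
$$\dot L(x)=\int_0^\infty\{q^{-1}e^{-q}L(x)-G_q(x)+G_q(0)\}\,dq.$$

The supremum of the absolute integrand over $|x|\le T$ has root mean square at most $CT^2\min(q^{-1/2},q^{-4/3})$. For $q\ge1$ this follows from the Hölder continuity of $L$. For $q\le1$, write the integrand as
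$$q^{-1}(e^{-q}-1)L(x)+\tfrac12\int_0^x\!\!\int e^{-q|y-u|}\,dL(u)\,dy,$$
in which the inner integral has variance $1/q$ and mean at most $|y|$ in absolute value. In view of (3.7), we may thus set $x=U_0$ and take expectations under the integral.

Write $\rho(q)=EG_q(U_0)$ and $\chi(q)=Ee^{-q|U_0|}$. Using the same formula for the logarithm in the last term of (3.19), we find
$$m_1'(0)=9-\int_0^\infty\{2\rho(q)-q^{-2}+q^{-1}\chi'(q)\}\,dq. \tag{3.20}$$

We compute $\chi$ and $\rho$ from the decomposition of Williams (1974). It states that, given its maximum $m$, the process $L$ on $[0,\infty)$ runs as a Brownian motion with drift $\frac12$ until it hits $m$. Afterwards $m-L$ is an independent Brownian motion with drift $\frac12$, started at zero and conditioned to stay positive.

Write $q=z(z+1)/2$ with $z>0$, and put $z_1=z+1$ and $z_2=z+2$. The hitting time of $m$ has Laplace transform $e^{-zm}$. On $\{U_0>0\}$, the maximum has subdensity $e^{-m}(1-e^{-m})$. Hence
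$$\chi=2(z_1^{-1}-z_2^{-1}).$$
By symmetry, $\rho$ is the expectation of $\int e^{-q|u-U_0|}\{M_0-L(u)\}\,du$ on $\{U_0>0\}$. We split this integral into three parts.

(i) *The range $u>U_0$.* The conditioned process has $q$-resolvent density $2e^{-zr}(1-e^{-r})$, and $P(U_0>0)=\frac12$. The contribution is $z^{-2}-z_1^{-2}$.

(ii) *The range $0<u<U_0$.* Here $M_0-L$ has drift $-\frac12$ and is killed at zero. Its occupation density $f$ solves $-\frac12(f''+f')=e^{-r}-e^{-2r}$, with $f(0)=f(\infty)=0$. Thus $f(r)=(2r-1)e^{-r}+e^{-2r}$, and the contribution is
$$\int_0^\infty re^{-zr}f(r)\,dr=4z_1^{-3}-z_1^{-2}+z_2^{-2}.$$

(iii) *The range $u<0$.* Read leftwards, $m-L$ starts at $m$, has drift $\frac12$, and must stay positive. Its survival probability from $r$ is $1-e^{-r}$. The contribution is therefore $\int_0^\infty e^{-z_1m}f(m)\,dm$, where now $f$ has linear growth and solves $qf-\frac12(f''+f')=m(1-e^{-m})$ with $f(0)=0$. Thus
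$$f(m)=\frac{m(1-e^{-m})}{q}+\frac{1+e^{-m}-2e^{-z_1m}}{2q^2},$$
and the contribution is $q^{-1}(z_1^{-2}-z_2^{-2})+(2q^2z_2)^{-1}$.

Add the three parts, substitute $dq=(z+\frac12)\,dz$, and take partial fractions. The integral in (3.20) becomes
$$\int_0^\infty\Big(\frac6{z_2}-\frac6{z_1}+\frac{12}{z_1^2}+\frac2{z_1^3}+\frac2{z_2^2}\Big)dz=14-6\log2.$$
Hence $m_1'(0)=6\log2-5$, which is (2.5).

**Step 6. *Uniform improvement.*** By (2.5) and (3.13), $\Delta_0(w_{1,T})\to5-6\log2>0$ as $T\to\infty$. Also $|\Delta_0(w_{1,t})|\le Ct^{1/2}$. We can therefore fix $0<t_0<T_0$ so that $w^*=w_{1,T_0}-w_{1,t_0}$ satisfies $\Delta_0(w^*)>0$. By (3.18), $\Delta_\eta(w^*)\ge c$ on some interval $0\le\eta\le\eta_0$.

For $T\ge T_0$, the function $w_{p,T}-t_0^{p-1}w^*$ is even and nondecreasing on $[0,\infty)$. By (3.14) and (3.18), it follows that $\Delta_\eta(w_{p,T})\ge ct_0^{p-1}$ for $0\le\eta\le\eta_0$. For $\eta_0\le\eta\le A^2$ and $T\ge2A^2$, a positive lower bound follows directly from (3.14).

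Since $E|U_0|^p\le C$, (3.13) now gives, for all sufficiently small $\kappa$,
$$E|U_\kappa|^p\le(1-c\kappa)E|U_0|^p,\qquad 0\le\eta\le A^2.$$
For $\eta>0$ this is (a). For $\eta=0$ it is the inequality in (b).

**Step 7. *General errors.*** The centred part of $\delta^{1+2\kappa}Z_\kappa(x/\eta)$ is $\sum_i\delta k_\kappa\{x,(i-\frac12)\eta\}e_i$. As $\delta\to0$ the largest weight tends to zero, and by Step 4 the means and covariances converge to those of (2.3). Lindeberg's theorem gives convergence of finite-dimensional distributions.

Bound (3.3), which also holds without the taper, gives tightness of the linearly interpolated processes on compact sets. By (3.4), $P(\delta^2|J_\kappa|>t)\le Ct^{-\beta/2}$ for $t\ge1\ge\delta$. Thus $\delta^2J_\kappa$ converges in distribution to the maximiser of (2.3), and its $p$-th absolute power is uniformly integrable when $\beta>2p$. This completes the proof of (b). ∎

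### 3.3 *Proof of Theorem 2.3*

By Steps 1 and 2 of Subsection 3.1, $\hat j^B-j_0$ converges in distribution to the maximiser $J^B$ of
$$\bar Z(j)=(2B+1)^{-1}\sum_{|k|\le B}Z_0(j+k).$$

Suppose that $J^B=B+m$, where $m\ge1$. Then $\bar Z(B+m)\ge\bar Z(B+m-1)$, that is, $Z_0(2B+m)\ge Z_0(m-1)$. This event has probability $P_B$. We must also have $\bar Z(B+m)-\bar Z(B)\ge0$, and this difference is Normal with mean $-\delta m/2$ and variance at most $m$. Therefore
$$P(J^B=B+m)\le\Phi\{-\tfrac12\delta\max(2B+1,m)^{1/2}\}\le P_B\,e^{-\delta^2(m-2B-1)_+/8}.$$
Summing over $m$ and using symmetry proves (a).

An estimator accurate to within $B$ distinguishes the two jump positions in (b). The corresponding mean vectors are $\delta(2B+1)^{1/2}$ standard deviations apart. By the Neyman–Pearson lemma, the two error probabilities sum to at least $2P_B$.

For (c), the upper bound follows from $P(J_0=j)\le\Phi(-\delta|j|^{1/2}/2)$. For the lower bound, note that $J_0>B$ if $Z_0(j)<0$ for all $j<0$ and $Z_0(B+1)>\max_{0\le j\le B}Z_0(j)$. These two events are independent, and the first has positive probability. Whenever $B+1$ increments have a positive sum, some cyclic rearrangement of them satisfies the second. Its probability is therefore at least $(B+1)^{-1}\Phi\{-\frac12\delta(B+1)^{1/2}\}$. ∎

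### 3.4 *Proof of Theorem 2.4*

**Step 1. *The Bayes rule as a maximum of linear scores.*** For an integer $T\ge1$, put $v_k=T^p-|k|^p$ for $|k|<T$, and define
$$F(j)=\log\sum_{|k|<T}v_ke^{\delta Z_0(j+k)}.$$
Its maximiser $J^{(T)}$ is the Bayes rule for the loss $\min(|x|,T)^p$. Both $J^{(T)}$ and $J^*$ are almost surely unique, as is seen by conditioning on all but one value of $Z_0$.

Let $r^*$ be the posterior risk of $J^*$. Minkowski's inequality gives $\min(|J^{(T)}-J^*|,T)\le2(r^*)^{1/p}$, so $J^{(T)}$ stays bounded as $T\to\infty$. The truncated posterior risks converge pointwise. Hence, almost surely, $J^{(T)}=J^*$ for all large $T$.

The Gibbs variational formula gives
$$F(j)=\max_\mu\Big\{\delta\sum_k\mu_kZ_0(j+k)+H(\mu)\Big\},\qquad H(\mu)=\sum_k\mu_k\log(v_k/\mu_k),$$
where $\mu$ ranges over probability vectors on $\{|k|<T\}$. Let $F_m$ be the same maximum taken over the first $m$ members of a dense sequence of such vectors. Then $F_m\uparrow F$, and $F(j)\to-\infty$ as $|j|\to\infty$. With probability tending to one as $m\to\infty$, $J^{(T)}$ is therefore the unique maximiser of $F_m$.

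**Step 2. *Construction of the kernel.*** Use the notation of Subsection 3.1 with $\kappa=0$, and put $d_*=\delta\sum_{k\ge1}\psi_N(k-\frac12)$. For each of the $m$ vectors define
$$d_\mu(j)=\Big\{1+\frac{H(\mu)}{\delta d_*}\Big\}\sum_k\mu_kd(j+k).$$
These are linear filters whose weights sum to zero. Combine them into one kernel by (2.4). For large $n$ its support lies in $[-2,2]$.

By (3.2), $\max|d|/d_*=O_p(1)$, and $d(j)/d_*\to1$ in probability for each fixed $j$. Consequently
$$\delta\Big\{\max_\mu d_\mu(\cdot)-d(0)\Big\}\to F_m$$
in finite-dimensional distributions. Also, $d_\mu(j)$ differs from $\sum_k\mu_kd(j+k)$ by $O_p(1)$, uniformly in $j$. By (3.2) and (3.4), the maximum of $|d_\mu(j)|$ is thus attained at $j=O_p(1)$, and at a positive value of $d_\mu(j)$ with probability tending to one.

It follows that the upper limit, as $n\to\infty$, of the total variation distance between the laws of $\lfloor n\tilde x\rfloor-j_0$ and $J^*$ is at most
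$$P(J^*\text{ is not the unique maximiser of }F_m).$$
By Step 1 this can be made arbitrarily small by choosing first $T$ and then $m$.

The approximations in Subsection 3.1 are uniform when the Lipschitz constant of $g_0/\sigma$ is bounded and $x_0$ is bounded away from $0$ and $1$. A diagonal choice of $T=T_n$ and $m=m_n$, along which these restrictions are gradually relaxed, therefore gives kernels that depend only on $n,\alpha,\delta$ and $p$ and have the stated property. ∎
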